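# A Slow Server Makes Error Feedback Reliable!

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback is the standard way to train with lossy, biased communication. Fatkhullin, Tyurin and Richtárik (2023) showed that adding momentum removes its need for large batches. However, their guarantee holds only in expectation, requires uniformly bounded variance, and contains terms absent from the lower bound. We strengthen it in all three respects.

We leave the nodes of their method EF21-SGDM unchanged and let the server follow the aggregated estimate at a bounded speed. This turns a Lyapunov inequality in expectation into an exponential tail bound, for every contractive compressor, randomized or not. Suppose that the $n$ local functions are $L$-smooth, the initial gap is $\delta_0$, the contraction parameter is $\alpha$, and the noise has $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. With a random rotation before compression, our batch-free method finds an $\varepsilon$-stationary point with probability $1-\beta$ after
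$$
O\left(\Big(\frac{L\delta_0}{\varepsilon^2}+\log^2\frac1\beta\Big)\Big(\frac1\alpha+\frac1n\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\Big)\right)
$$
rounds. The leading part has the order of the known in-expectation lower bounds, with no logarithmic factor. The exponent $2$ of the additive logarithm cannot be lowered in general. The result extends to Markovian data.

## 1 Introduction

A large distributed training job is usually run once. Its messages are compressed, its nodes hold different data, and its gradients may contain rare but very large errors. A useful guarantee should therefore describe this single run, under weak assumptions on the noise.

**1.1 Formalism.** A server and $n$ nodes solve
$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x,\xi_i)],
$$
where the $f_i$ may be nonconvex and the distributions $\mathcal D_i$ are unrelated. In one *round*, the server broadcasts a point, and each node computes one stochastic gradient there and sends one compressed vector. Broadcast is free, and function values are unavailable. We want a point $\hat x$ with $\mathbb P(\|\nabla f(\hat x)\|>\varepsilon)\le\beta$.

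**1.2 Aiming for efficiency and reliability in a single run.** The generic way to gain confidence is to repeat a method $\log(1/\beta)$ times and validate the outputs (Ghadimi and Lan, 2013). This multiplies both communication and computation by $\log(1/\beta)$. *We show that for error feedback, a constant factor suffices for every failure probability down to $\exp(-\sqrt{L\delta_0}/\varepsilon)$, even when the variance is infinite.*

## 2 Communication Compression, Error Feedback, and Confidence

**Definition 1 (Contractive compressors).** A possibly randomized map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is contractive with parameter $\alpha\in(0,1]$ if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

Top$K$ and Rand$K$ are examples with $\alpha=K/d$. The randomness used for compression is fresh at every compression step and independent of the data.

### 2.1 Brief history of the complexity of error feedback

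Error feedback is due to Seide et al. (2014). The EF21 variant of Richtárik et al. (2021) handles arbitrary heterogeneity but needs large batches. Theorem 3 of Fatkhullin et al. (2023) shows that EF21-SGDM, which adds momentum at the nodes, achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ after
$$
O\left(\frac{\tilde L\delta_0}{\alpha\varepsilon^2}+\frac{L\delta_0\sigma^{2/3}}{\alpha^{2/3}\varepsilon^{8/3}}+\frac{L\delta_0\sigma}{\alpha^{1/2}\varepsilon^3}+\frac{L\delta_0\sigma^2}{n\varepsilon^4}\right)\tag{1}
$$
rounds. Here $\sigma^2$ bounds the variance, and $\tilde L$ is the quadratic mean of the local smoothness constants. Their double momentum method EF21-SGD2M removes the third term.

Later methods include EControl (Gao et al., 2024) and normalized versions of EF21-SGDM (Khirirat et al., 2024; Sadiev et al., 2025). For equal smoothness constants, Huang et al. (2022) and He et al. (2023) show that zero-respecting methods need the first and last terms of (1). Their method NEOLITHIC attains these two terms up to logarithms, using batches and repeated compression.

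### 2.2 Key issue: the guarantees describe only an average run

- **No confidence.** These results hold in expectation. Markov's inequality converts them into complexities polynomial in $1/\beta$.
- **Finite variance.** They exclude heavy-tailed noise. A uniform variance bound can fail even for sampled least squares.
- **Unreliable compressors.** Definition 1 allows a compressor to fail many times in a row, or occasionally to enlarge the error. Clipping the stochastic gradients does not control these events.

This leads to our central question.

> *Can batch-free error feedback succeed with high probability, under heavy-tailed noise and any contractive compressor, at no more than the order of cost already required in expectation?*

### 2.3 Clipping and normalization under heavy tails

Without compression, a bounded $p$-th moment leads to the lower bound $\Omega(L\delta_0\varepsilon^{-2}(\sigma/\varepsilon)^{p/(p-1)})$ on the total number of samples (Zhang et al., 2020; see Hübler et al., 2024, eq. (5)). High-probability upper bounds use clipping or normalization (Cutkosky and Mehta, 2021; Sadiev et al., 2023; Fradin et al., 2025). Hübler et al. (2024) match the lower bound with minibatch normalized SGD, up to a multiplicative power of $\log(1/\beta)$. They note difficulties in extending that argument to momentum.

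The distributed high-probability results of Gorbunov et al. (2024) and Islamov et al. (2025) concern clipped messages rather than general contractive compressors. The thesis of Sadiev (2026) treats heavy tails and compression in separate parts. We know of no published result that answers the question above.

**Summary of contributions.**

- We give a server rule that converts an in-expectation Lyapunov inequality for any gradient estimator into an exponential tail bound (Theorem 1).
- With the nodes of EF21-SGDM unchanged, we obtain (1) with exponentially small failure probability. We also extend it to noise whose $p$-th moment is bounded only on a sublevel set (Theorem 2).
- With randomly rotated compression, the same guarantee holds without the middle terms (Theorem 3). It extends to Markovian data (Corollary 1).
- We show that the form of the confidence term is not an artifact of the proof (Theorem 4).

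**Table 1.** Rounds when all $f_i$ are $L$-smooth. Here $N_0=L\delta_0/\varepsilon^2$, $s=\sigma/\varepsilon$ and $\ell=\log(1/\beta)$.

| Method | Rounds | Noise | Guarantee | Batch-free? |
|---|---|---|---|---|
| EF21-SGDM | $N_0\big(\frac1\alpha+\frac s{\sqrt\alpha}+\frac{s^2}n\big)$ | $p=2$ | expectation | yes |
| EF21-SGD2M | $N_0\big(\frac1\alpha+(\frac s\alpha)^{2/3}+\frac{s^2}n\big)$ | $p=2$ | expectation | yes |
| NEOLITHIC | $N_0\big(\frac1\alpha+\frac{s^2}n\big)$, up to logarithms | $p=2$ | expectation | no |
| Normalized SGD ($n=1$, no compression) | $N_0\big(1+s^{\frac p{p-1}}\big)\,\mathrm{poly}(\ell)$ | $p\in(1,2]$ | probability $1-\beta$ | no |
| **Theorem 2** | $(N_0+\ell^2)\big(\frac1\alpha+\frac s{\alpha^{1/p}}+\frac1ns^{\frac p{p-1}}\big)$ | $p\in(1,2]$ | both | yes |
| **Theorem 3** | $(N_0+\ell^2)\big(\frac1\alpha+\frac1ns^{\frac p{p-1}}\big)$ | $p\in(1,2]$ | both | yes |

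The results are theoretical. The numerical constants are large and unoptimized, and the tuning uses the problem parameters. Constants hidden in $O(\cdot)$ depend only on $p$.

## 3 Main Results

**Assumption 1 (Smoothness and lower boundedness).** The gradients of $f$ and $f_i$ are Lipschitz with constants $L$ and $L_i$, and $f^*:=\inf f>-\infty$.

Let $\tilde L^2:=\frac1n\sum_iL_i^2$. Since $f$ is $\tilde L$-smooth, we take $L\le\tilde L$. Fix $\varepsilon>0$ and a number $\Delta\ge\delta_0:=f(x^0)-f^*$ such that
$$
N:=L\Delta/\varepsilon^2\ge1,
$$
and put $\mathcal X:=\{x:f(x)\le f(x^0)+\Delta\}$.

**Assumption 2 (Bounded $p$-th moment on a sublevel set).** Samples are independent across nodes and time. There are $p\in(1,2]$ and $\sigma>0$ such that, for all $x\in\mathcal X$,
$$
\mathbb E\,\nabla f_i(x,\xi_i)=\nabla f_i(x),\qquad\frac1n\sum_{i=1}^n\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^p\le\sigma^p.
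$$

Bounded variance implies this assumption. So does the growth condition $\mathbb E\|\nabla f_i(x,\xi_i)\|^2\le A(f_i(x)-\inf f_i)+C$ for unbiased gradients and lower bounded $f_i$.

### 3.1 A closer look at the tails of EF21-SGDM

Without compression, EF21-SGDM is the recursion $x^{t+1}=x^t-\gamma v^t$, $v^{t+1}=(1-\eta)v^t+\eta\nabla f(x^{t+1},\xi^{t+1})$. One outlier can move it arbitrarily far. The next statement adapts an observation of Sadiev et al. (2023) about SGD.

**Proposition 1.** *Let $n=d=1$ and $f(x)=Lx^2/2$. For all $\gamma>0$, $\eta\in(0,1]$ and $T\ge3$, there is additive noise of variance $\sigma^2$ for which this recursion satisfies*
$$
\mathbb P\Big(\frac1T\sum_{t<T}|f'(x^t)|>\varepsilon\Big)\ge\frac12\min\Big\{1,\Big(\frac{L\gamma\eta\sigma}{2\varepsilon T}\Big)^2\Big\}.
$$

With parameters polynomial in $\varepsilon$, this probability is only polynomially small. The method itself must change.

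### 3.2 A slow server for avoiding heavy tails

Suppose that in round $t$ the server holds some estimate $g^t$ of $\nabla f(x^t)$. It keeps a *tracker* $h^t$, starting at $h^0=0$. Write $\operatorname{clip}_\lambda(z):=\min\{1,\lambda/\|z\|\}z$, with $\operatorname{clip}_\lambda(0)=0$.

> **Server rule.** For $t=0,\dots,T-1$:
>
> 1. If no *check* is in progress, start one with probability $q$, using a fresh coin. A check lasts $w$ rounds, including the current one.
> 2. During a check, set $x^{t+1}=x^t$. Otherwise make a *move*, $x^{t+1}=x^t-\gamma h^t/\|h^t\|$, where $0/0:=0$.
> 3. Set $h^{t+1}=h^t+\operatorname{clip}_\lambda(g^t-h^t)$.
>
> A completed check *passes* if $\|g^s\|\le3\varepsilon/4$ in more than half of its rounds $s$. Output the point $\hat x$ of the first passed check, or $x^0$ if there is none.

Step 3 is centered clipping (Karimireddy et al., 2021). It also underlies Clip21 (Khirirat et al., 2023), and Schaipp et al. (2024) interpret it as median tracking. Normalized steps with momentum follow Cutkosky and Mehta (2020). The checks are an in-run form of the validation step of Ghadimi and Lan (2013). Our contribution is the analysis of this rule when $g^t$ is biased, heavy-tailed and correlated over many rounds, as an error feedback estimate is.

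Put $\kappa:=10^{-3}\varepsilon$, $\nu:=10^{-7}\varepsilon$ and $J:=\lceil1100\sqrt N\rceil$. Given a rate $\rho\in(0,1/4]$, set
$$
\gamma=\frac{4\rho\nu}L,\qquad\lambda=\rho\kappa,\qquad w=\Big\lceil\frac{4J}\rho\Big\rceil,\qquad q=\frac1{20w},\qquad T=\Big\lceil\frac{16\Delta}{\gamma\varepsilon}\Big\rceil=O\Big(\frac N\rho\Big).\tag{2}
$$
Let $\mathbb E_t$ denote expectation given the history up to and including $g^t$ and the coin of round $t$. This history determines $x^{t+1}$.

**Theorem 1.** *Let Assumption 1 hold, let $p\in(1,2]$, and run the server rule with (2). Suppose that a nonnegative adapted process $\Lambda_t$ satisfies $\mathbb E\Lambda_0\le36\varepsilon^pe^{2\sqrt N}$ and, for $t<T$,*
$$
\mathbb E_t\Lambda_{t+1}\le(1-\rho)\Lambda_t-\rho\|g^t-\nabla f(x^t)\|^p+\frac{\rho\kappa^p}{24}.\tag{3}
$$
*Then, with probability at least $1-3e^{-100\sqrt N}$, all iterates lie in $\mathcal X$, the average of $\|\nabla f(x^t)\|$ over the moves is at most $\varepsilon/6$, and $\|\nabla f(\hat x)\|\le0.8\varepsilon$. Moreover,*
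$$
\mathbb P(\|\nabla f(\hat x)\|>\varepsilon)\le e^{-\sqrt N}\qquad\text{and}\qquad\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2.\tag{4}
$$

The intuition is that (3) forgets an error of size $M\kappa$ in about $\rho^{-1}\log M$ rounds. The *size* of an error may have a polynomial tail, but its *duration* has an exponential one. A tracker of bounded speed is affected only by the duration.

### 3.3 Distributed error feedback with high probability

> **Algorithm 1: EF21-SGDMT (EF21-SGDM with a tracker)**
>
> Initialize $v_i^0=g_i^0$ as the mean of $B_{\rm init}$ stochastic gradients at $x^0$, and $g^0=\frac1n\sum_ig_i^0$. For $t=0,\dots,T-1$:
>
> 1. The server applies the server rule and broadcasts $x^{t+1}$.
> 2. Node $i$ computes $v_i^{t+1}=(1-\eta)v_i^t+\eta\nabla f_i(x^{t+1},\xi_i^{t+1})$.
> 3. Node $i$ sends $c_i^{t+1}=\mathcal C(v_i^{t+1}-g_i^t)$ and sets $g_i^{t+1}=g_i^t+c_i^{t+1}$.
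> 4. The server sets $g^{t+1}=g^t+\frac1n\sum_ic_i^{t+1}$.

The initialization and steps 2–4 are those of Fatkhullin et al. (2023). With $r:=8\eta/\alpha$, we verify (3) for
$$
\Lambda_t=\Big\|\frac1n\sum_i\big(v_i^t-\nabla f_i(x^t)\big)\Big\|^p+\frac rn\sum_i\|v_i^t-g_i^t\|^p+\frac{4r^p}n\sum_i\|v_i^t-\nabla f_i(x^t)\|^p.
$$
This is a $p$-th power analogue of the three error terms in their Lyapunov function.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ be contractive. Run Algorithm 1 with*
$$
\eta=\min\Big\{\frac{\alpha L}{8\tilde L},\ \Big(\frac\alpha8\Big)^{\frac1p}\frac\nu\sigma,\ n\Big(\frac\nu\sigma\Big)^{\frac p{p-1}}\Big\},\qquad B_{\rm init}=\Big\lceil\min\Big\{\frac1\eta,\Big(\frac\sigma{\sqrt{L\Delta}}\Big)^{\frac p{p-1}}\Big\}\Big\rceil,
$$
*and with (2) for $\rho=\eta/4$. Then all conclusions of Theorem 1 hold, and*
$$
T=O\left(\frac{\tilde L\Delta}{\alpha\varepsilon^2}+\frac{L\Delta\sigma}{\alpha^{1/p}\varepsilon^3}+\frac{L\Delta}{n\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\right).
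$$

**Remark 1.** For a prescribed $\beta\le1/e$, take $\Delta=\max\{\delta_0,\varepsilon^2\log^2(1/\beta)/L\}$. Then (4) gives failure probability at most $\beta$, which yields the form in Table 1.

**Remark 2.** The initial batch and the uncompressed first message can both be dropped. Let $G^2:=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$. Theorems 2 and 3 hold with the *cold start* $v_i^0=g_i^0=0$ whenever $G\le\varepsilon e^{\sqrt N}$. Enlarging $\Delta$ to ensure this adds at most $\log^2(1+G/\varepsilon)$ to $N$.

**• Recovering the previous rate.** For $p=2$ and $\Delta=\delta_0$, Theorem 2 gives (1) under a weaker noise assumption and with no larger initial batch. It adds the failure probability $\exp(-\sqrt{L\delta_0}/\varepsilon)$ at the same order of cost.

### 3.4 Further improvement using random rotations

The middle term of Theorem 2 appears because the compression errors of different nodes may point in the same direction. Random rotation is a known remedy in distributed mean estimation (Vargaftik et al., 2021).

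For $z\ne0$, draw a Haar orthogonal matrix $O$, and put $u=Oz/\|z\|$ and $y=\mathcal C(u)$. Define
$$
\mathcal C^{\rm rot}(z):=\|z\|\,\frac{\langle u,y\rangle}{\|y\|^2}\,O^\top y,
$$
with value $0$ if $z=0$ or $y=0$. The matrices are independent across nodes and calls, and the server reproduces them from shared seeds. A node sends $y$ and one scalar. For Top$K$, this is simply $O^\top\mathrm{Top}K(Oz)$. Applying $O$ costs $O(d^2)$ arithmetic operations.

**Theorem 3 (Main result).** *Let Assumptions 1 and 2 hold. Let $\mathcal C$ be contractive, with internal randomness (if any) either independent across nodes or common to all nodes. Put $\hat L:=(L^2+2\tilde L^2/n)^{1/2}$. Run Algorithm 1 with $\mathcal C^{\rm rot}$, with*
$$
\eta=\min\Big\{\frac{\alpha L}{8\hat L},\ n\Big(\frac\nu\sigma\Big)^{\frac p{p-1}}\Big\},
$$
*and with the other parameters as in Theorem 2. Then all conclusions of Theorem 1, including (4), hold with*
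$$
T=O\left(\frac{(L+\tilde L/\sqrt n)\,\Delta}{\alpha\varepsilon^2}+\frac{L\Delta}{n\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\right).
$$

**• Comparison to previous work.** For $p=2$ and $\Delta=\delta_0$, this bound is never larger in order than those of EF21-SGDM and EF21-SGD2M. When $\tilde L=L$ and $\sigma^2/\varepsilon^2=n/\alpha$, it is smaller by factors $n^{1/2}$ and $n^{1/3}$, respectively. It also avoids the logarithms of NEOLITHIC. All three earlier bounds hold only in expectation.

**• Comparison to lower bounds.** For $L_i=L$, the first term has the order of the lower bound of Huang et al. (2022). The second is the heavy-tailed sample lower bound divided among $n$ nodes. The former bound was proved for zero-respecting methods, a class that excludes rotations, so we claim agreement in order with it and no new communication lower bound in expectation. It also concerns a worst-case compressor. Independent unbiased compressors can permit a better first term (Gorbunov et al., 2021).

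### 3.5 Extension to Markovian data

Fatkhullin et al. (2023) motivate small batches by reinforcement learning, where samples often come from one trajectory.

**Assumption 3 (Markovian data).** The nodes read independent Markov chains $(\xi_i^s)_s$ that are unaffected by the algorithm. Chain $i$ has stationary law $\mathcal D_i$. There is an integer $\tau\ge1$ such that, from any state and for every $j\geq 0$, its law after $j\tau$ steps is within total variation distance $2^{-j}$ of $\mathcal D_i$. For $x\in\mathcal X$, stochastic gradients are unbiased under $\mathcal D_i$, and from every state,
$$
\mathbb E\big[\|\nabla f_i(x,\xi_i^{s+1})-\nabla f_i(x)\|^p\mid\xi_i^s\big]\le\sigma^p.
$$

Let $H:=\lceil\log_2(2+2\sigma/\nu)\rceil$. In each iteration, a node now reads $2H\tau$ samples and uses the mean gradient of the last $H\tau$ in step 2. Steps 3–4 are repeated $H\tau$ times with $v_i^{t+1}$ fixed, as in the repeated compression of Huang et al. (2022).

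**Corollary 1.** *In Theorem 3, replace Assumption 2 by Assumption 3, and suppose $G\le\varepsilon e^{\sqrt N}$. With the cold start and the tuning of Appendix D, this variant satisfies (4). The numbers of samples and of compressed messages per node are*
$$
O\left(\frac{\hat L\Delta}{\varepsilon^2}\Big(\frac1\alpha+\tau\log\Big(2+\frac\sigma\varepsilon\Big)\Big)+\frac{\tau L\Delta}{n\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\right).
$$

Thus the costs of compression and mixing add, and the linear speedup in $n$ is preserved.

### 3.6 How much confidence is free?

**Theorem 4.** *Let $d=1$ and $N=L\Delta/\varepsilon^2\ge1024$.*

*(a) Let one node run EF21 with exact gradients: $g^0=f'(x^0)$ and $g^{t+1}=g^t+\mathcal C(f'(x^{t+1})-g^t)$. Consider any $T$-round server rule that sees only the received vectors. For each $\alpha\in(0,1)$, there are an $L$-smooth $f$ with $\delta_0\le\Delta$ and a contractive $\mathcal C$ with parameter $\alpha$ such that*
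$$
\mathbb P(|f'(\hat x)|>\varepsilon)\ge\tfrac12(1-\alpha)^{16T/\sqrt N}.
$$

*(b) Let $n\ge1$, $p\in(1,2]$ and $\sigma=n^{1-1/p}\varepsilon$. Consider any randomized method that uses at most $T$ stochastic gradients per node, with unrestricted communication. There is an instance of Assumptions 1 and 2 with $\delta_0\le\Delta$ and $\tilde L=\sqrt nL$ such that*
$$
\mathbb P(|f'(\hat x)|>\varepsilon)\ge\tfrac12(2N)^{-16T/\sqrt N}.
$$

**• The exponent in Theorem 1 is sharp.** In setting (a), Young's inequality shows that $\Lambda_t=|g^t-f'(x^t)|^2$ satisfies $\mathbb E_t\Lambda_{t+1}\le(1-\alpha/2)\Lambda_t+2L^2\gamma^2/\alpha$. This gives (3) with $p=2$ and $\rho=\alpha/4$. For $\alpha\le1/2$ and the budget $T=\Theta(N/\alpha)$ in (2), the best failure probability of any server is therefore $\exp(-\Theta(\sqrt N))$.

**• The square in $\log^2(1/\beta)$ is needed.** In setting (b) with $\alpha=1$, our bound is $O(N+\ell^2)$, where $\ell=\log(1/\beta)$. Suppose that $C(N+\ell^c)$ samples per node sufficed for some $0<c<2$. Taking $N=\ell^c$ would give $\ell\le\log2+32C\ell^{c/2}\log(2\ell^c)$, which is false for large $\ell$. We do not determine the exact complexity in every regime with $\ell\gg\sqrt{L\delta_0}/\varepsilon$.

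## A Descent Lemma and a Moment Inequality

Both lemmas are standard, and we include their short proofs.

**Lemma 1** (cf. Cutkosky and Mehta, 2020). *If $x^+=x-\gamma h/\|h\|$, then*
$$
f(x^+)\le f(x)-\gamma\|\nabla f(x)\|+2\gamma\|h-\nabla f(x)\|+L\gamma^2/2.
$$

*Proof.* The case $h=0$ is immediate. Otherwise, use smoothness and
$$
\langle\nabla f(x),h/\|h\|\rangle\ge\|h\|-\|h-\nabla f(x)\|\ge\|\nabla f(x)\|-2\|h-\nabla f(x)\|.\qquad\square
$$

**Lemma 2** (cf. von Bahr and Esseen, 1965). *Let $|\cdot|$ be a seminorm satisfying the parallelogram law, and let $p\in(1,2]$. For fixed $u$ and centered $\zeta$,*
$$
\mathbb E|u+\zeta|^p\le|u|^p+2\mathbb E|\zeta|^p.\tag{5}
$$
*Hence $\mathbb E|\sum_j\zeta_j|^p\le2\sum_j\mathbb E|\zeta_j|^p$ for martingale differences $\zeta_j$.*

*Proof.* By concavity and subadditivity of $s\mapsto s^{p/2}$,
$$
|u+\zeta|^p+|u-\zeta|^p\le2(|u|^2+|\zeta|^2)^{p/2}\le2|u|^p+2|\zeta|^p.
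$$
Jensen's inequality gives $\mathbb E|u-\zeta|^p\ge|u|^p$, and (5) follows. Iterating (5) gives the second claim. $\square$

## B The Slow Server (Proof of Theorem 1)

From (2) and $N\ge1$ we have $J\le1101\sqrt N$, $w\le4405\sqrt N/\rho$, and $4\cdot10^7N\le\rho T\le4\cdot10^7N+1$. Consequently,
$$
L\gamma\le\frac\lambda4\le\kappa,\qquad\gamma T\le\frac{17\Delta}\varepsilon,\qquad27J^2\le\rho T,\qquad\frac Tw\ge8000\sqrt N.\tag{6}
$$
Every round satisfies $\|x^{t+1}-x^t\|\le\gamma$. Define
$$
D_t:=\|h^t-\nabla f(x^t)\|,\qquad I_t:=\mathbf 1\{\|g^t-\nabla f(x^t)\|>\kappa\}.
$$

**Part I. Controlling the error of the tracker by a queue.** Let $Q_0:=2D_0/(3\lambda)$ and $Q_{t+1}:=\max\{0,Q_t+I_t-1/6\}$. We show by induction that
$$
D_t\le4\kappa+\tfrac32\lambda Q_t.\tag{7}
$$
This holds at $t=0$. If $I_t=1$, then $D_{t+1}\le D_t+\lambda+L\gamma\le D_t+\frac54\lambda$, while $\frac32\lambda Q_t$ increases by $\frac54\lambda$.

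If $I_t=0$, write $h^{t+1}=(1-s)h^t+sg^t$ with $s=\min\{1,\lambda/\|g^t-h^t\|\}$. Then
$$
\|h^{t+1}-\nabla f(x^t)\|\le(1-s)D_t+s\kappa.
$$
If $s=1$ or $D_t\le3\kappa$, the right side is at most $3\kappa$. Otherwise $s\ge\lambda/(D_t+\kappa)$, so $s(D_t-\kappa)\ge\lambda/2$ and the right side is at most $D_t-\lambda/2$. Adding $L\gamma$ gives $D_{t+1}\le\max\{4\kappa,D_t-\lambda/4\}$, which proves (7).

**Part II. A joint Lyapunov function for the estimator and the queue.** Put
$$
W_t:=\Lambda_t/\kappa^p,\qquad U_t:=(1+W_t)e^{\rho Q_t},\qquad\mu:=\rho/9.
$$
By (3) and the inequality $W_t+I_t\ge I_t(1+W_t)$,
$$
\mathbb E_t[1+W_{t+1}]\le1+W_t-\rho(W_t+I_t)+\frac\rho{24}\le(1+W_t)\,e^{-\rho I_t+\rho/24}.\tag{8}
$$
The value $Q_{t+1}$ is known at time $t$. If $Q_{t+1}>0$, the second bound in (8) gives $\mathbb E_tU_{t+1}\le e^{-\rho/8}U_t\le(1-\mu)U_t$. If $Q_{t+1}=0$, the first gives $\mathbb E_tU_{t+1}\le(1-\mu)(1+W_t)+2\mu$. In both cases,
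$$
\mathbb E_tU_{t+1}\le(1-\mu)U_t+2\mu.\tag{9}
$$

Since $D_0=\|\nabla f(x^0)\|\le\sqrt{2L\Delta}$, we have $\rho Q_0\le943\sqrt N$. Thus $\mathbb EU_0\le4\cdot10^7e^{945\sqrt N}$. Also $2\mu T\le10^7N$. Lemma 3 below gives an event $E_1$ with
$$
\mathbb P(E_1^c)\le(3\mathbb EU_0+2\mu T)e^{-J}\le e^{20-155\sqrt N}\le e^{-100\sqrt N}.
$$
On $E_1$, using $\rho Q_t\le\log U_t$, (7) and (6),
$$
\max_{t\le T}Q_t\le\frac J\rho,\qquad\sum_{t<T}D_t\le\kappa\Big(4T+\frac32\Big(7T+\frac{18J^2}\rho\Big)\Big)\le15.5\,\kappa T.\tag{10}
$$

**Part III. Combining with the descent lemma.** On $E_1$,
$$
\gamma\sum_{t<T}(2D_t+L\gamma/2)\le32\gamma T\kappa\le\Delta.
$$
Summing Lemma 1 over the moves gives, for every $t\le T$,
$$
f(x^t)+\gamma\sum_{\text{moves }s<t}\|\nabla f(x^s)\|\le f(x^0)+\Delta.
$$
Hence all iterates lie in $\mathcal X$, and
$$
\sum_{\text{moves }s}\|\nabla f(x^s)\|\le2\Delta/\gamma\le\varepsilon T/8.\tag{11}
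$$
Call $x$ *good* if $\|\nabla f(x)\|\le\varepsilon/2$. By (11), at most $T/4$ moves start at points that are not good.

**Part IV. Selecting the output.** Consider a completed check occupying rounds $t,\dots,t+w-1$. On $E_1$, the recursion for $Q$ and (10) give
$$
\sum_{s=t}^{t+w-1}I_s\le\frac w6+Q_{t+w}\le\frac w6+\frac w4<\frac w2.
$$
So $\|g^s-\nabla f(x^t)\|\le\kappa$ in more than half of its rounds. Therefore every completed check at a good point passes. Since two majorities intersect, every passed check has $\|\nabla f(x^t)\|\le3\varepsilon/4+\kappa\le0.8\varepsilon$.

It remains to find a completed check at a good point. Toss the coin in every round, ignoring it when a check is already in progress. Let $E_2$ be the event that at most $T/(4w)$ coins succeed. By the exponential Markov inequality,
$$
\mathbb P(E_2^c)\le\exp\big((e-1)qT-T/(4w)\big)\le e^{-T/(80w)}.
$$

Call round $t$ an *opportunity* if $x^t$ is good and no check is already in progress. This is determined before the coin of that round is tossed. Let $E_3^c$ be the event that there are at least $\lceil T/4\rceil$ opportunities and the coin fails at each of the first $\lceil T/4\rceil$. Then $\mathbb P(E_3^c)\le(1-q)^{T/4}\le e^{-T/(80w)}$. By (6), both probabilities are at most $e^{-100\sqrt N}$.

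On $E_1\cap E_2\cap E_3$, checks occupy at most $T/4$ rounds. There are thus at least $3T/4$ moves, and (11) gives the average bound $\varepsilon/6$. At least $T/2$ moves start at good points, so one of the first $\lceil T/4\rceil$ opportunities starts a check. Fewer than $T/2$ moves from good points precede this check, so a move follows it. The check is therefore completed, and it passes.

Finally, every run satisfies $\|\nabla f(\hat x)\|\le\sqrt{2L\Delta}+L\gamma T\le19N\varepsilon$. Hence
$$
\mathbb E\|\nabla f(\hat x)\|^2\le0.64\varepsilon^2+3e^{-100\sqrt N}(19N\varepsilon)^2\le\varepsilon^2.\qquad\square
$$

### B.1 Controlling the area under a process with geometric drift

Deriving occupation bounds from drift goes back to Hajek (1982). A square-root exponent for the area under a queue appears in Blanchet et al. (2013). We prove the finite-time form that we need.

**Lemma 3.** *Let $U_t\ge1$ be adapted and satisfy (9) for $t<T$, and let $J\ge1$ be an integer. With probability at least $1-(3\mathbb EU_0+2\mu T)e^{-J}$,*
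$$
\max_{t\le T}\log U_t\le J\qquad\text{and}\qquad\sum_{t<T}\log U_t\le7T+2J^2/\mu.
$$

*Proof.* The process $U_t+2\mu(T-t)$ is a nonnegative supermartingale. By the maximal inequality, the first bound fails with probability at most $(\mathbb EU_0+2\mu T)e^{-J}$.

For an integer $j\ge0$, (9) gives
$$
\mathbb E_t[e^j+U_{t+1}]\le(e^j+U_t)\Big(1-\frac{\mu U_t}{e^j+U_t}+2\mu e^{-j}\Big)\le(e^j+U_t)\exp\Big(-\frac\mu2\mathbf 1\{U_t>e^j\}+2\mu e^{-j}\Big).
$$
Put $S_j:=\frac\mu2\#\{t<T:U_t>e^j\}-2\mu Te^{-j}$. Iterating gives $\mathbb E[(e^j+U_T)e^{S_j}]\le e^j+\mathbb EU_0$, so $\mathbb Ee^{S_j}\le2\mathbb EU_0$. By convexity of the exponential and Markov's inequality,
$$
\mathbb P\Big(\frac1J\sum_{j=0}^{J-1}S_j>J\Big)\le2\mathbb EU_0\,e^{-J}.
$$
Outside these two failure events, $\log U_t\le\sum_{j=0}^{J-1}\mathbf 1\{U_t>e^j\}$, and therefore
$$
\sum_{t<T}\log U_t\le\frac2\mu\sum_{j=0}^{J-1}\big(S_j+2\mu Te^{-j}\big)\le\frac{2J^2}\mu+7T.\qquad\square
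$$

## C EF21-SGDMT (Proof of Theorems 2 and 3)

First replace stochastic gradients outside $\mathcal X$ by exact gradients. We verify the hypotheses of Theorem 1 for this modified run. On the event of that theorem the iterates stay in $\mathcal X$, so the modified and actual runs coincide. The bounds (4) use only this event and a deterministic estimate, so they transfer as well.

For use in Appendix D, we allow a small bias. Given the history, the gradient used by node $i$ at $x^{t+1}$ is $\nabla f_i(x^{t+1})+b_i^t+\zeta_i^{t+1}$. Here $b_i^t$ is fixed, the $\zeta_i^{t+1}$ are independent and centered, and
$$
\|b_i^t\|\le\nu,\qquad\frac1n\sum_i\mathbb E_t\|\zeta_i^{t+1}\|^p\le\sigma^p.\tag{12}
$$

**Part I. A common setting for both theorems.** Bold letters denote $n$-tuples of vectors, and $\bar z$ is the mean of $\mathbf z$. Let $|\mathbf z|_0:=\|\bar z\|$. For Theorems 2 and 3, respectively, define
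$$
|\mathbf z|:=\Big(\frac1n\sum_i\|z_i\|^p\Big)^{1/p}\qquad\text{and}\qquad|\mathbf z|:=\Big(\|\bar z\|^2+\frac2{n^2}\sum_i\|z_i\|^2\Big)^{1/2}.
$$
In both cases $|\mathbf z|_0\le|\mathbf z|$. Inequality (5) holds for $|\cdot|_0$ and for both norms; for the first norm, apply it node by node.

Put $a:=\alpha/8$ and $r:=\eta/a\le1$. Let $\mathcal C(\mathbf z)$ denote nodewise compression, rotated in the case of Theorem 3. Then
$$
\mathbb E|\mathbf z-\mathcal C(\mathbf z)|^p\le(1-2a)|\mathbf z|^p.\tag{13}
$$
Indeed, Jensen's inequality gives the factor $(1-\alpha)^{p/2}$ in the first case. With Lemma 4 below, it gives $(1-\alpha/2)^{p/2}$ in the second. Both factors are at most $1-\alpha/4$.

Define
$$
m_i^t:=v_i^t-\nabla f_i(x^t),\qquad e_i^t:=v_i^t-g_i^t,\qquad d_i^t:=\nabla f_i(x^{t+1})-\nabla f_i(x^t).
$$
Smoothness gives $|\mathbf d^t|\le\tilde L\gamma$ in the first case and $|\mathbf d^t|\le\hat L\gamma$ in the second. Since $\gamma=\eta\nu/L$, the choice of $\eta$ and (12) yield
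$$
|\mathbf d^t|_0\le\eta\nu,\qquad|\mathbf d^t|\le a\nu,\qquad|\mathbf b^t|_0\le\nu,\qquad|\mathbf b^t|\le2\nu.\tag{14}
$$

By Lemma 2, $\mathbb E_t|\boldsymbol\zeta^{t+1}|_0^p\le2n^{1-p}\sigma^p$. In the first case, $\mathbb E_t|\boldsymbol\zeta^{t+1}|^p\le\sigma^p$. In the second, $|\mathbf z|^p\le|\mathbf z|_0^p+2n^{-p}\sum_i\|z_i\|^p$, so $\mathbb E_t|\boldsymbol\zeta^{t+1}|^p\le4n^{1-p}\sigma^p$. Both choices of $\eta$ satisfy $(\eta/n)^{p-1}\sigma^p\le\nu^p$, and the first also satisfies $\eta^p\sigma^p\le a\nu^p$. Thus in both cases
$$
\eta^{p-1}\mathbb E_t|\boldsymbol\zeta^{t+1}|_0^p\le2\nu^p,\qquad r\eta^{p-1}\mathbb E_t|\boldsymbol\zeta^{t+1}|^p\le4\nu^p.\tag{15}
$$

**Part II. Controlling the error of the momentum estimator.** We have
$$
\mathbf m^{t+1}=(1-\eta)\mathbf m^t+\eta\mathbf y^t+\eta\boldsymbol\zeta^{t+1},\qquad\mathbf y^t:=\mathbf b^t-\frac{1-\eta}\eta\mathbf d^t.
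$$
By (14), $|\mathbf y^t|_0\le2\nu$ and $r|\mathbf y^t|\le3\nu$. Put $P_t:=|\mathbf m^t|_0^p$ and $\tilde P_t:=r^p|\mathbf m^t|^p$. Using (5), convexity, (15) and $r^p\le r$, we obtain
$$
\mathbb E_tP_{t+1}\le(1-\eta)P_t+8\eta\nu^p,\qquad\mathbb E_t\tilde P_{t+1}\le(1-\eta)\tilde P_t+17\eta\nu^p.\tag{16}
$$

**Part III. Controlling the error of compression.** We have $\mathbf e^{t+1}=\mathbf z-\mathcal C(\mathbf z)$, where
$$
\mathbf z=\mathbf e^t+a\mathbf u^t+\eta\boldsymbol\zeta^{t+1},\qquad\mathbf u^t:=r(\mathbf d^t+\mathbf b^t-\mathbf m^t).
$$
By (14), $|\mathbf u^t|^p\le2\tilde P_t+18\nu^p$. Put $V_t:=|\mathbf e^t|^p$. Convexity gives
$$
|\mathbf e^t+a\mathbf u^t|^p\le(1-a)^{1-p}V_t+a|\mathbf u^t|^p.
$$
By (15), $2\eta^p\mathbb E_t|\boldsymbol\zeta^{t+1}|^p\le8a\nu^p$. Apply (13), then (5), and use $(1-2a)(1-a)^{1-p}\le1-a$. This gives
$$
\mathbb E_tV_{t+1}\le(1-a)V_t+a(2\tilde P_t+26\nu^p).\tag{17}
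$$

**Part IV. Combining Parts II and III.** Let $\Lambda_t:=P_t+rV_t+4\tilde P_t$. Since $ra=\eta=4\rho$, inequalities (16) and (17) give
$$
\mathbb E_t\Lambda_{t+1}\le\Lambda_t-4\rho(P_t+V_t+2\tilde P_t)+408\rho\nu^p.
$$
We have $\|g^t-\nabla f(x^t)\|^p=\|\bar m^t-\bar e^t\|^p\le2(P_t+V_t)$. Therefore
$$
4(P_t+V_t+2\tilde P_t)\ge\Lambda_t+\|g^t-\nabla f(x^t)\|^p.
$$
Moreover, $408\nu^p\le408\cdot10^{-4}\kappa^p\le\kappa^p/24$. This proves (3).

**Part V. Initialization.** We always have $V_0=0$. By (5), averaging $B_{\rm init}$ independent noise tuples multiplies the bound on the $p$-th moment by at most $2B_{\rm init}^{1-p}$, in either seminorm. The choice of $B_{\rm init}$ puts us in one of the first two cases below.

- If $B_{\rm init}\ge1/\eta$, then (15) gives $\mathbb E\Lambda_0\le(4+32)\nu^p$.
- If $B_{\rm init}^{p-1}\ge\sigma^p/(L\Delta)^{p/2}$, then the moment bounds preceding (15) give $\mathbb E\Lambda_0\le36(L\Delta)^{p/2}\le36\varepsilon^pN$.
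- With the cold start of Remark 2, $P_0\le G^p$ and $\tilde P_0\le3G^p$, so $\Lambda_0\le13G^p$.

In each case $\mathbb E\Lambda_0\le36\varepsilon^pe^{2\sqrt N}$. Theorem 1 applies with $T=O(N/\eta)$. Substituting $\eta$ proves Theorems 2 and 3 and Remark 2. $\square$

### C.1 Controlling the error of rotated compression

**Lemma 4.** *In the setting of Theorem 3, with $|\mathbf z|^2=\|\bar z\|^2+\frac2{n^2}\sum_i\|z_i\|^2$,*
$$
\mathbb E|\mathbf z-\mathcal C^{\rm rot}(\mathbf z)|^2\le(1-\alpha/2)|\mathbf z|^2.
$$

*Proof.* First let the compressors be independent across nodes. Fix $z\ne0$. The vector $u=Oz/\|z\|$ is uniform on the sphere. Let $\Pi$ be its orthogonal projection onto the span of $y=\mathcal C(u)$. The number $c:=\mathbb E\|\Pi\|^2=\mathbb E\langle u,\Pi\rangle\in[0,1]$ does not depend on $z$, and
$$
1-c=\mathbb E\|u-\Pi\|^2\le\mathbb E\|u-y\|^2\le1-\alpha.
$$

Let $R=2zz^\top/\|z\|^2-I$. The matrix $OR$ is again Haar, and $Rz=z$. Replacing $O$ by $OR$ therefore replaces $\mathcal C^{\rm rot}(z)=\|z\|O^\top\Pi$ by $R\,\mathcal C^{\rm rot}(z)$. The mean is fixed by $R$, so it is parallel to $z$. It follows that
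$$
\mathbb E\,\mathcal C^{\rm rot}(z)=cz,\qquad\mathbb E\|\mathcal C^{\rm rot}(z)\|^2=c\|z\|^2,\qquad\mathbb E\|z-\mathcal C^{\rm rot}(z)\|^2=(1-c)\|z\|^2.
$$
With $S:=n^{-2}\sum_i\|z_i\|^2$, independence gives
$$
\mathbb E|\mathbf z-\mathcal C^{\rm rot}(\mathbf z)|^2\le(1-c)^2\|\bar z\|^2+cS+2(1-c)S\le(1-c/2)|\mathbf z|^2.
$$
If the compressors share a seed $\omega$, condition on it. The last display then holds with a number $c(\omega)\in[0,1]$, and $\mathbb E\,c(\omega)\ge\alpha$. $\square$

## D Markovian Data (Proof of Corollary 1)

We verify (12) and (13) with new parameters, using the martingale decomposition of McLeish (1975).

Fix an iteration and a node. Split its $2H\tau$ samples into blocks of length $\tau$, and let $Y_j$ be the mean gradient noise in block $j=1,\dots,2H$. Let $\mathbb E^j$ condition on the history and the first $j$ blocks. All $L^p$ norms below are conditional on the history.

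The conditional mean of the next noise vector, as a function of the current state, has norm at most $\sigma$ and stationary mean zero. Mixing therefore gives
$$
\|\mathbb E^{j-k}Y_j\|\le2\sigma\,2^{-(k-1)}\qquad(1\le k\le j).
$$
Also $\|Y_j\|_{L^p}\le\sigma$. In particular, the bias $H^{-1}\sum_{j>H}\mathbb E^0Y_j$ has norm at most $2\sigma2^{-H}\le\nu$.

Write $Y_j-\mathbb E^0Y_j=\sum_{k=0}^{j-1}X_{j,k}$, where $X_{j,k}:=\mathbb E^{j-k}Y_j-\mathbb E^{j-k-1}Y_j$. Then $\|X_{j,k}\|_{L^p}\le6\sigma2^{-k}$. For fixed $k$, these are martingale differences in $j$. Lemma 2 and Minkowski's inequality give
$$
\Big\|\frac1H\sum_{j>H}(Y_j-\mathbb E^0Y_j)\Big\|_{L^p}\le\frac{(2H)^{1/p}}H\sum_{k\ge0}6\sigma2^{-k}\le24\sigma H^{\frac1p-1}=:\sigma'.
$$
Given the history, the chains of different nodes remain independent. So (12) holds with $\sigma'$.

Repeating compression $H\tau$ times gives the factor
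$$
(1-\alpha/4)^{H\tau}\le(1+H\tau\alpha/4)^{-1}\le1-\alpha'/4,\qquad\alpha':=\min\{1,H\tau\alpha/2\}.
$$
So (13) holds with $\alpha'$. Tune the method as in Theorem 3 with $(\alpha',\sigma')$ in place of $(\alpha,\sigma)$. Appendix C then gives (4) after
$$
O\left(\frac{\hat L\Delta}{\alpha'\varepsilon^2}+\frac{L\Delta}{Hn\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\right)
$$
iterations. Multiply by $2H\tau$ and use $H\tau/\alpha'\le H\tau+2/\alpha$. $\square$

## E Negative Results (Proof of Proposition 1 and Theorem 4)

**Proof of Proposition 1.** Let $M:=\max\{\sigma,2\varepsilon T/(L\gamma\eta)\}$. Let the noise equal $\pm M$ with probability $\sigma^2/(2M^2)$ each, and $0$ otherwise. The iterate with index $2$ has the form $y-\gamma\eta\zeta$, where $\zeta$ is the noise in $v^1$ and $y$ is independent of $\zeta$. For at least one of the two nonzero values of $\zeta$, this iterate has absolute value at least $\gamma\eta M$. It then contributes at least $2\varepsilon$ to the average. $\square$

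**Proof of Theorem 4.** We hide narrow bumps in a linear function, an idea used for noiseless lower bounds by Chewi et al. (2023).

*Part I. The function.* Let $\psi$ be the periodic function with period $\Delta/(2\varepsilon)$ that equals $L\max\{0,\sqrt{\Delta/L}-|x|\}$ on the period centered at $0$. It is $L$-Lipschitz, has height $\varepsilon\sqrt N$, and has integral $\Delta$ over a period. Its bumps cover a fraction $4/\sqrt N\le1/8$ of each period.

Draw $\theta$ uniformly from one period, and define $f'(x):=-2\varepsilon+\psi(x-\theta)$. Then $f$ is $L$-smooth and periodic. It decreases by at most $\Delta$ over any interval shorter than a period, so $\delta_0\le\Delta$. Outside the bumps, $|f'|=2\varepsilon$.

*Part II. Hiding the bumps.* For (a), let $\mathcal C(z)=0$ with probability $\pi:=1-\alpha$, and $\mathcal C(z)=z$ otherwise. The *reference run* is the one in which the server receives $g^0=-2\varepsilon$ and then only zeros.

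For (b), let $f_1'(x)=-2\varepsilon+n\psi(x-\theta)$, and let $f_i'=-2\varepsilon$ with exact gradients for $i\ge2$. Then $\tilde L=\sqrt nL$. Put $\pi:=1/(2N)$. The oracle of node 1 returns $-2\varepsilon$ with probability $\pi$, and $-2\varepsilon+n\psi(x-\theta)/(1-\pi)$ otherwise. It is unbiased. Its $p$-th central moment divided by $n$ is at most
$$
n^{p-1}(\varepsilon\sqrt N)^p\big(\pi+\pi^p(1-\pi)^{1-p}\big)\le2\pi N\,n^{p-1}\varepsilon^p=\sigma^p.
$$
The reference run is the one in which every oracle answer is $-2\varepsilon$.

*Part III. Comparing with the reference run.* Fix the method's internal randomness. The reference run does not depend on $\theta$. Let $X$ count the queries of node 1 in that run that land in a bump; in (a), these queries are $x^1,\dots,x^T$. Then $\mathbb E_\theta X\le4T/\sqrt N$.

By Markov's inequality and a union bound, with probability at least $1-\frac14-\frac18-\frac18=\frac12$ over $\theta$, we have $X\le16T/\sqrt N$, and both $x^0$ and the reference output lie outside the bumps.

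For such $\theta$, the actual run coincides with the reference run if each of these $X$ queries produces the hiding outcome. This has probability $\pi^X\ge\pi^{16T/\sqrt N}$, and the output then satisfies $|f'(\hat x)|=2\varepsilon$. Averaging over the internal randomness shows that some fixed $\theta$ has failure probability at least $\frac12\pi^{16T/\sqrt N}$. $\square$

## References

- Blanchet, Glynn, Meyn (2013). Large deviations for the empirical mean of an M/M/1 queue. *Queueing Systems*.
- Chewi, Bubeck, Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. *ALT*.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Cutkosky, Mehta (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. arXiv:2106.14343.
- Fatkhullin, Tyurin, Richtárik (2023). Momentum provably improves error feedback! arXiv:2305.15155.
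- Fradin, Sadiev, Condat, Richtárik (2025). Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
- Gao, Islamov, Stich (2024). EControl: Fast distributed optimization with compression and error control. *ICLR*.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Gorbunov, Burlachenko, Li, Richtárik (2021). MARINA: Faster non-convex distributed learning with compression. *ICML*.
- Gorbunov et al. (2024). High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise. *ICML*.
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- He, Huang, Chen, Yin, Yuan (2023). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
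- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*.
- Hübler, Fatkhullin, He (2024). From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849.
- Islamov et al. (2025). Double momentum and error feedback for clipping with fast rates and differential privacy. Preprint.
- Karimireddy, He, Jaggi (2021). Learning from history for Byzantine robust optimization. *ICML*.
- Khirirat et al. (2023). Clip21: Error feedback for gradient clipping. arXiv:2305.18929.
- Khirirat et al. (2024). Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. arXiv:2410.16871.
- McLeish (1975). A maximal inequality and dependent strong laws. *Ann. Probab.*
- Richtárik, Sokolov, Fatkhullin (2021). EF21: A new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203.
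- Sadiev (2026). From imperfect information to controlled steps: Stochastic optimization under heavy-tailed noise and compression. PhD thesis, arXiv:2611.11459.
- Sadiev et al. (2023). High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*.
- Sadiev et al. (2025). Improved convergence in parameter-agnostic error feedback through momentum. arXiv:2511.14501.
- Schaipp, Garrigos, Şimşekli, Gower (2024). Tracking the median of gradients with a stochastic proximal point method. arXiv:2402.12828.
- Seide, Fu, Droppo, Li, Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.
- Vargaftik et al. (2021). DRIVE: One-bit distributed mean estimation. *NeurIPS*.
- von Bahr, Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
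- Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.
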